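# Galerkin POD methods for a general equation in fluid dynamics: sharp error estimates without difference quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward Euler Galerkin proper orthogonal decomposition (POD) method is analyzed for a class of nonlinear parabolic equations that contains the class of Kunisch and Volkwein and the three-dimensional Navier–Stokes equations. The solution is assumed to lie in $H^1(0,T;V)\cap H^2(0,T;V')\cap L^2(0,T;D(A))$, and the basis is computed in the energy space $V$ without difference quotients. The mean square error is then bounded by a constant times the sum of the discarded eigenvalues, the squared maximal steps of the two time grids, and the squared $V$-error of the snapshots. The grids are arbitrary, and the constant depends neither on them nor on the POD rank. For solutions in $H^s(0,T;V)$, $s\ge2$, with a quasi-uniform snapshot grid if $s\ge3$, the bound for the squared pointwise and energy errors contains the discarded sum to the power $1-1/(2s)$. Both exponents are sharp.

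**Key words.** proper orthogonal decomposition, Navier–Stokes equations, difference quotients, error estimates

**AMS subject classifications.** 65M15, 65M60, 35Q30

## 1. Introduction

A Galerkin POD method replaces an evolution equation by its projection onto a few modes extracted from snapshots of a solution. If $\ell$ modes are kept, the mean square error in representing the snapshots equals the tail $\sum_{i>\ell}\lambda_i$ of the eigenvalues of their correlation operator. In practice this number is used to select $\ell$. The question studied here is whether it also controls the error of the reduced dynamics.

The basic estimates are due to Kunisch and Volkwein [13, 14]. In [14, Theorem 4.7] they bound the mean square error of the backward Euler POD scheme for a class of equations that includes two-dimensional Navier–Stokes flow. In that bound the tail is divided by $\delta t\,\delta\tau$, the product of the smallest snapshot spacing and the smallest time step. They remove this factor by adding difference quotients to the snapshots and coupling the two grids [14, Corollary 4.13]. This changes the basis and enlarges the eigenvalues.

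The need for difference quotients has been debated since; see [11] and the survey [3]. With difference quotients or time derivatives in the data, pointwise bounds that are linear in the corresponding tail are available [5, 7, 8, 12]. Without them, Chapelle, Gariah, and Sainte-Marie [4] obtain bounds involving the $H^1$-norm of the $L^2$-projection onto the POD space, which is not controlled in general. The bounds of Singler [18] weight the eigenvalues by norms that depend on the modes and their projections. Koc et al. [12] show that pointwise errors can degrade with the number of snapshots. To our knowledge, the best exponent of the plain tail with uniform constants is that of García-Archilla and Novo [9, Theorem 2.6]. For the heat equation and solutions in $H^s(0,T;H_0^1)$, $s\ge2$, their bound for the squared pointwise error contains the tail to the power $1-1/s$. Their approach is extended to parametrized reaction–diffusion equations in [6], again with an exponent below one.

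We improve these results in three respects. Throughout, the solution is assumed to have the regularity stated in the abstract, which is less than is required in [14].

First, in the norm of [14] no difference quotients are needed and no power of the tail is lost. For exact snapshots and a basis computed in $V$, Theorem 4.4 gives

$$\sum_{k=0}^m\beta_k\|Y_k-y(\tau_k)\|_H^2\le C\Big(\sum_{i>\ell}\lambda_i+\Delta t^2+\Delta\tau^2\Big).$$

Here $\Delta t$ and $\Delta\tau$ are the largest steps of two arbitrary grids, and $C$ is independent of $\ell$ and of the grids. No smallness condition is imposed. The theorem also covers inexact snapshots in $V$, and three-dimensional flows for which the assumed regularity holds.

Second, for solutions in $H^s(0,T;V)$, $s\ge2$, the pointwise exponent $1-1/s$ is raised to $1-1/(2s)$. This holds for the whole nonlinear class and also in the energy norm. For $s\ge3$ the snapshot grid is assumed to be quasi-uniform.

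Third, examples show that the exponents $1$ and $1-1/(2s)$ cannot be increased. They also confirm the expectation in [14, Remark 4.17] that a stiffness factor is unavoidable when the basis is computed in $H$.

The proofs rest on an estimate valid for every finite-dimensional subspace of $V$. For linear self-adjoint equations such an estimate follows from a classical device, testing with the inverse of the discrete elliptic operator [21, Chapters 2–3]. Related mean square estimates appear in [15, 19], and for finite element discretizations of nonlinear problems in [17, 22]. A POD space, however, has no uniform inverse inequality and need not approximate solutions of dual problems. We therefore replace the inverse by a Lyapunov operator of the linearized equation, whose bounds are uniform over all subspaces. The quadratic remainder is controlled by a separate energy estimate.

Section 2 describes the equations and section 3 the POD spaces. The error estimates and examples are in section 4. The longer proofs are given in three appendices.

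## 2. General equations in fluid dynamics

Let $V\subset H$ be real separable Hilbert spaces with dense and compact embedding, and let $\|\varphi\|_H\le c_V\|\varphi\|_V$. We write $a(\cdot,\cdot)$ for the inner product of $V$. The symbol $\langle\cdot,\cdot\rangle$ denotes both the inner product of $H$ and the pairing of $V'$ with $V$. Define $A:V\to V'$ by $\langle A\varphi,\psi\rangle=a(\varphi,\psi)$, and give $D(A)=\{\varphi\in V:A\varphi\in H\}$ the norm $\|A\varphi\|_H$. For $r\ge1$ put

$$\|\varphi\|_{(r)}^2=\|\varphi\|_V^2+r\|\varphi\|_H^2 .$$

Let $R:V\to V'$ be linear and $B:V\times V\to V'$ bilinear. Set $B(\varphi)=B(\varphi,\varphi)$ and $b(\varphi,\psi,\chi)=\langle B(\varphi,\psi),\chi\rangle$. Our structural hypothesis is the following.

**(H1)** There are $c_0,\eta>0$ and $\kappa\in(0,1/2]$ such that, for all $\varphi,\psi,\chi\in V$ and $r\ge1$,

$$b(\varphi,\psi,\psi)=0,\qquad a(\varphi,\varphi)+\langle R\varphi,\varphi\rangle\ge\eta\|\varphi\|_V^2,\tag{2.1}$$

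$$|b(\varphi,\psi,\chi)|\le c_0r^{-\kappa}\|\varphi\|_V\|\psi\|_V\|\chi\|_{(r)},\qquad |\langle R\varphi,\psi\rangle|\le c_0r^{-\kappa}\|\varphi\|_{(r)}\|\psi\|_{(r)}.\tag{2.2}$$

Taking $r=1$ shows that $R$ and $B$ are bounded. The next result, proved in Appendix A, shows that (H1) follows from the assumptions (2.3)–(2.5) of [14].

**Proposition 2.1.** *Let $R:V\to V'$ be bounded and map $D(A)$ into $H$. Suppose that, for some $\delta_1,\delta_2,\delta_3\in[0,1)$,*

$$\begin{aligned}\|R\varphi\|_H&\le c_R\|\varphi\|_V^{1-\delta_1}\|A\varphi\|_H^{\delta_1}&&(\varphi\in D(A)),\\ |\langle R\varphi,\varphi\rangle|&\le c_R\|\varphi\|_V^{1+\delta_2}\|\varphi\|_H^{1-\delta_2}&&(\varphi\in V),\\ |b(\varphi,\psi,\chi)|&\le c_B\|\varphi\|_H^{\delta_3}\|\varphi\|_V^{1-\delta_3}\|\psi\|_V\|\chi\|_V^{\delta_3}\|\chi\|_H^{1-\delta_3}&&(\varphi,\psi,\chi\in V).\end{aligned}\tag{2.3}$$

*Then (2.2) holds with $\kappa=\frac12(1-\max_i\delta_i)$.*

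For $f\in C([0,T];V')$ and $y_0\in V$ consider

$$y_t+Ay+Ry+B(y)=f\quad\text{in }(0,T),\qquad y(0)=y_0.\tag{2.4}$$

We abbreviate $L^2(0,T;Z)$ by $L^2(Z)$, and similarly for other spaces.

**(H2)** The function $y$ solves (2.4), and $\|y\|_{H^1(V)}+\|y\|_{H^2(V')}+\|y\|_{L^2(D(A))}\le M$.

Under (H1) and (H2) we have $y\in C([0,T];V)\cap C^1([0,T];V')$, so the equation holds in $V'$ at every $t\in[0,T]$. The linearization of its lower order terms is

$$L(t)\varphi=R\varphi+B(y(t),\varphi)+B(\varphi,y(t)).$$

Some estimates can be refined under an additional condition.

**(H3)** There is $h\in L^2(0,T)$ such that $\|L(t)\varphi\|_{V'}\le h(t)\|\varphi\|_H$ for all $\varphi\in V$ and almost all $t$.

**Example 2.2.** Consider the Navier–Stokes equations with homogeneous no-slip conditions on a bounded $C^2$ domain $\Omega$ in $\mathbb R^2$ or $\mathbb R^3$. Let $V$ and $H$ be the usual solenoidal spaces [20], and put

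$$a(\varphi,\psi)=\nu\int_\Omega\nabla\varphi:\nabla\psi\,dx,\qquad b(\varphi,\psi,\chi)=\int_\Omega(\varphi\cdot\nabla)\psi\cdot\chi\,dx,\qquad R=0.$$

Hölder's inequality gives

$$|b(\varphi,\psi,\chi)|\le\|\varphi\|_{L^6}\|\nabla\psi\|_{L^2}\|\chi\|_{L^6}^{1/2}\|\chi\|_{L^2}^{1/2}.$$

Thus (H1) holds with $\kappa=1/4$. Moreover,

$$|\langle L(t)\varphi,\psi\rangle|=|b(y(t),\psi,\varphi)+b(\varphi,\psi,y(t))|\le2\|y(t)\|_{L^\infty}\|\varphi\|_{L^2}\|\nabla\psi\|_{L^2}.$$

Since $D(A)\subset H^2(\Omega)\subset L^\infty(\Omega)$, condition (H2) implies (H3).

In two dimensions (H2) holds whenever $y_0\in D(A)$ and $f\in C([0,T];H)\cap H^1(V')$. Indeed, then $y\in H^1(V)\cap L^2(D(A))$ by [20, Chapter III, §3], and differentiating (2.4) gives $y_{tt}\in L^2(V')$. In three dimensions (H2) is an assumption on the flow.

From now on (H1) and (H2) are in force. The letter $C$ denotes constants that depend only on $T,c_V,c_0,\kappa,\eta,M$. In statements that assume (H3), or (H4) below, $C$ may also depend on $\|h\|_{L^2}$, or on $s,M_s,c_t$, respectively. No uniformity in $T$ or in the viscosity is claimed.

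## 3. The POD method

### 3.1. Computation of the POD basis

Let $0=t_0<\dots<t_n=T$ and $\delta t_j=t_j-t_{j-1}$. Denote the largest and smallest of these steps by $\Delta t$ and $\delta t$. The trapezoidal weights are $\alpha_j=(\delta t_j+\delta t_{j+1})/2$, with the convention $\delta t_0=\delta t_{n+1}=0$.

The snapshots are arbitrary elements $z_0,\dots,z_n\in V$, not all zero. They may come from a computation, a measurement, or a neighboring system. Their error is measured by

$$\varepsilon^2=\sum_{j=0}^n\alpha_j\|z_j-y(t_j)\|_V^2 .$$

The case treated in [14] is $\varepsilon=0$.

For $X=V$ or $X=H$ define

$$\mathcal R_n\varphi=\sum_{j=0}^n\alpha_j\langle\varphi,z_j\rangle_Xz_j .$$

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be its positive eigenvalues, with $X$-orthonormal eigenvectors $\psi_1,\dots,\psi_d$. These vectors span the same space as the snapshots. For $1\le\ell\le d$ the POD space is $V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$, and $P^\ell$ is the $V$-orthogonal projection onto it.

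For $Z=V$ or $Z=H$ we shall use the identity of Singler [18],

$$\sum_{j=0}^n\alpha_j\|z_j-P^\ell z_j\|_Z^2=\sum_{i=\ell+1}^d\lambda_i\|\psi_i-P^\ell\psi_i\|_Z^2=:\Lambda_Z.\tag{3.1}$$

It follows by expanding $z_j$ in the $\psi_i$ and using $\sum_j\alpha_j\langle z_j,\psi_i\rangle_X\langle z_j,\psi_k\rangle_X=\lambda_i\delta_{ik}$.

### 3.2. The projection error between snapshots

The dependence on the snapshot spacing is governed by the following condition.

**(H4)** For an integer $s\ge1$, $\|y\|_{H^s(V)}\le M_s$. If $s\ge3$, then also $n\ge s-1$ and $\Delta t\le c_t\,\delta t$.

For $s=1$ this is already contained in (H2). The next lemma adapts the interpolation argument of [8, Lemma 3 and Remark 1].

**Lemma 3.1.** *Under (H4), for $Z=V$ and $Z=H$,*

$$\|y-P^\ell y\|_{L^2(Z)}^2\le C\big(\Lambda_Z+\varepsilon^2+\Delta t^{2s}\big).$$

*Proof.* We show that every $v\in H^s(Z)$ satisfies

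$$\|v\|_{L^2(Z)}^2\le C\sum_{j=0}^n\alpha_j\|v(t_j)\|_Z^2+C\Delta t^{2s}\|\partial_t^sv\|_{L^2(Z)}^2.\tag{3.2}$$

The lemma follows by taking $v=y-P^\ell y$ and using (3.1) and $\|I-P^\ell\|_{\mathcal L(V)}\le1$.

Let $s\le2$, and let $\tilde v$ be the piecewise linear interpolant of $v$. Convexity gives $\|\tilde v\|_{L^2(Z)}^2\le\sum_j\alpha_j\|v(t_j)\|_Z^2$. On each subinterval $v-\tilde v$ vanishes at the endpoints, and its derivative is $v_t$ minus the mean of $v_t$. Poincaré's inequalities give $\|v-\tilde v\|_{L^2(Z)}\le\Delta t^s\|\partial_t^sv\|_{L^2(Z)}$, which proves (3.2).

Let $s\ge3$. For each $j\ge1$ choose $s$ consecutive nodes that include $t_{j-1}$ and $t_j$, and let $I_j$ be the interval they span. On $I_j$, the function $v$ differs from its Taylor polynomial of degree $s-1$ by at most $C\Delta t^{s-1/2}\|\partial_t^sv\|_{L^2(I_j;Z)}$. The Lagrange basis polynomials of the chosen nodes are bounded on $I_j$ by $(sc_t)^{s-1}$. Expanding the Taylor polynomial in this basis yields

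$$\max_{I_j}\|v\|_Z^2\le C\sum_{t_i\in I_j}\|v(t_i)\|_Z^2+C\Delta t^{2s-1}\|\partial_t^sv\|_{L^2(I_j;Z)}^2 .$$

Multiply by $\delta t_j$, use $\delta t_j\le2c_t\alpha_i$, and sum over $j$. No point lies in more than $2s$ of the intervals $I_j$, so (3.2) follows. ∎

## 4. Backward Euler Galerkin method

Let $0=\tau_0<\dots<\tau_m=T$ be any grid, with steps $\delta\tau_k=\tau_k-\tau_{k-1}$ and largest step $\Delta\tau$. Put $\beta_k=(\delta\tau_k+\delta\tau_{k+1})/2$, where $\delta\tau_0=\delta\tau_{m+1}=0$. For a sequence $v=(v_k)$ write

$$\overline\partial v_k=\frac{v_k-v_{k-1}}{\delta\tau_k},\qquad[v]_Z^2=\sum_{k=1}^m\delta\tau_k\|v_k\|_Z^2,$$

$$\mathcal E(v)=\max_{0\le k\le m}\|v_k\|_H^2+\sum_{k=1}^m\|v_k-v_{k-1}\|_H^2+[v]_V^2 .$$

For a continuous function of time, $v_k$ means $v(\tau_k)$. If $Z$ is a Hilbert space and $v\in H^1(Z)$, the fundamental theorem of calculus and the Cauchy–Schwarz inequality give

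$$\begin{gathered}[v]_Z\le\|v\|_{L^2(Z)}+\Delta\tau\|v_t\|_{L^2(Z)},\qquad[\overline\partial v]_Z\le\|v_t\|_{L^2(Z)},\\ \max_{[0,T]}\|v\|_Z^2\le T^{-1}\|v\|_{L^2(Z)}^2+2\|v\|_{L^2(Z)}\|v_t\|_{L^2(Z)}.\end{gathered}\tag{4.1}$$

We first work with an arbitrary finite-dimensional subspace $U\subset V$. Let $P$ and $\Pi$ be the orthogonal projections onto $U$ in $V$ and in $H$, respectively. The scheme of [14] determines $Y_k\in U$ from $Y_0=\Pi y_0$ and

$$\langle\overline\partial Y_k,\psi\rangle+a(Y_k,\psi)+\langle RY_k+B(Y_k),\psi\rangle=\langle f(\tau_k),\psi\rangle\qquad(\psi\in U,\ 1\le k\le m).\tag{4.2}$$

We set $e_k=Y_k-y(\tau_k)$ and $\varrho=Py-y$.

**Lemma 4.1.** *The scheme has a solution, and every solution satisfies $\mathcal E(e)\le C$.*

*Proof.* Given $Y_{k-1}$, the residual of (4.2) at $v\in U$, tested with $v$, is positive for large $\|v\|_H$ by (2.1). Brouwer's theorem therefore provides a solution $Y_k$. Testing with $Y_k$ and using

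$$2\langle v-w,v\rangle=\|v\|_H^2-\|w\|_H^2+\|v-w\|_H^2\tag{4.3}$$

gives

$$\|Y_k\|_H^2-\|Y_{k-1}\|_H^2+\|Y_k-Y_{k-1}\|_H^2+\eta\,\delta\tau_k\|Y_k\|_V^2\le\eta^{-1}\delta\tau_k\|f(\tau_k)\|_{V'}^2 .$$

By (2.4) and (H2), $\|f\|_{C([0,T];V')}\le C$. Summation gives $\mathcal E(Y)\le C$, and (4.1) gives $\mathcal E(y)\le C$. ∎

All estimates below hold for every solution of (4.2), so uniqueness is not needed. The first is an energy estimate in which $\varrho_t$ is always multiplied by $\varrho$ or by the time step. It is proved in Appendix B.

**Lemma 4.2.** *For every $U$ and every time grid,*

$$\mathcal E(e)\le C\Big(\|\varrho\|_{L^2(V)}^2+\|\varrho\|_{L^2(H)}\|\varrho_t\|_{L^2(H)}+\Delta\tau\|\varrho_t\|_{L^2(H)}^2+\Delta\tau^2\Big).\tag{4.4}$$

*In particular,*

$$\mathcal E(e)\le C\big(\|\varrho\|_{L^2(H)}+\Delta\tau\big).\tag{4.5}$$

In the mean square norm, $\varrho_t$ disappears altogether. The proof is in Appendix C.

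**Proposition 4.3.** *For every $U$ and every time grid,*

$$\sum_{k=0}^m\beta_k\|e_k\|_H^2\le C\Big(\|\varrho\|_{L^2(H)}^2+\|L\varrho\|_{L^1(V')}^2+\Delta\tau^2\Big).\tag{4.6}$$

### 4.1. Case $X=V$

We now take $U=V^\ell$ and state the main result.

**Theorem 4.4.** *Assume (H1) and (H2), and let $X=V$. Let $s=1$, or let $s$ be any integer for which (H4) holds.*

(a) *For $1\le\ell\le d$, every solution of (4.2) satisfies*

$$\sum_{k=0}^m\beta_k\|Y_k-y(\tau_k)\|_H^2\le C\Big(\sum_{i=\ell+1}^d\lambda_i+\varepsilon^2+\Delta t^{2s}+\Delta\tau^2\Big).\tag{4.7}$$

(b) *If (H3) also holds, as it does in Example 2.2, then*

$$\sum_{k=0}^m\beta_k\|Y_k-y(\tau_k)\|_H^2\le C\Big(\sum_{i=\ell+1}^d\lambda_i\|\psi_i\|_H^2+\varepsilon^2+\Delta t^{2s}+\Delta\tau^2\Big).\tag{4.8}$$

*The constants are independent of $\ell$, of the snapshots, and of the two grids, apart from the dependence on $c_t$ when $s\ge3$.*

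*Proof.* Since $P^\ell\psi_i=0$ for $i>\ell$, we have $\Lambda_V=\sum_{i>\ell}\lambda_i$ and $\Lambda_H=\sum_{i>\ell}\lambda_i\|\psi_i\|_H^2$. By (H1) and (H2), $\|L(t)\|_{\mathcal L(V,V')}\le C$. The first two terms on the right of (4.6) are therefore at most $C\|\varrho\|_{L^2(V)}^2$. Lemma 3.1 with $Z=V$ gives (a).

Under (H3), $\|L\varrho\|_{L^1(V')}\le\|h\|_{L^2}\|\varrho\|_{L^2(H)}$. Lemma 3.1 with $Z=H$ gives (b). ∎

By (3.1), the sum on the right of (4.8) is exactly the mean square $H$-error of the truncated POD expansions of the snapshots.

*Remark* 4.5. Let $\varepsilon=0$, and let $\sigma_n$ be the largest number of points $\tau_k$ that share a nearest snapshot time. Up to constants and norms of $y$, the bound in [14, Theorem 4.7] is

$$\sum_{i>\ell}|\langle\psi_i,y_0\rangle_V|^2+\frac{\sigma_n}{\delta t}\Big(\frac1{\delta\tau}+\Delta\tau\Big)\sum_{i>\ell}\lambda_i+\sigma_n\Delta\tau(\Delta\tau+\Delta t),$$

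where $\delta\tau$ is the smallest time step. That theorem requires small, quasi-uniform time steps and $y_{tt}\in L^2(H)$. Unless $y_{tt}\in L^2(V)$, it also involves $\|P^\ell\|_{\mathcal L(H)}$.

Estimate (4.7) removes these restrictions, the initial value term, and the factor in front of the tail. Nothing is lost in the grid terms. Indeed, a snapshot interval contains at most $2\sigma_n$ points $\tau_k$, so $\Delta t^2\le3\sigma_n\Delta\tau\Delta t$.

*Remark* 4.6. Adding difference quotients as in [14, Corollaries 4.11 and 4.13] adds a nonnegative operator to $\mathcal R_n$. The resulting eigenvalues therefore satisfy $\hat\lambda_i\ge\lambda_i$, and the ratio can be arbitrarily large. For example, take $y=\psi_1+\omega^{-2}\sin(\omega t)\psi_2$ on $(0,2\pi)$, with $V$-orthonormal $\psi_1,\psi_2$ and an integer $\omega\ge2$. On equidistant grids, $\hat\lambda_2/\lambda_2\to1+\omega^2$ as $\Delta t\to0$.

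Under the hypothesis $y\in H^2(V)$ of [14, Corollary 4.13], estimate (4.7) has the smaller tail and the snapshot term $\Delta t^4$. It needs neither a spectral gap nor a coupling of the grids.

We turn to stronger norms. Interpolating between the tail and higher time derivatives is the idea of [9]. The improved exponent comes from the product structure of (4.4).

**Theorem 4.7.** *Assume (H1), (H2), and (H4) with $s\ge2$, and let $X=V$. Then*

$$\max_{0\le k\le m}\|e_k\|_H^2+\sum_{k=1}^m\delta\tau_k\|e_k\|_V^2\le C\Big(\sum_{i=\ell+1}^d\lambda_i+\varepsilon^2+\Delta t^{2s}\Big)^{1-\frac1{2s}}+C\Delta\tau^2.\tag{4.9}$$

*Proof.* Put $N=\|\varrho\|_{L^2(V)}$, so that $N\le M$. We use the interpolation inequality

$$\|v_t\|_{L^2(H)}\le C\|v\|_{L^2(H)}^{1-1/s}\|v\|_{H^s(H)}^{1/s}.$$

The scalar case is in [1, Chapter 5]. The $H$-valued case follows by an orthonormal expansion and Hölder's inequality. Since $\|\varrho\|_{H^s(H)}\le c_VM_s$, we obtain $\|\varrho_t\|_{L^2(H)}\le CN^{1-1/s}$. Now (4.4) and Young's inequality give

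$$\mathcal E(e)\le C\big(N^2+N^{2-1/s}+N^{4-4/s}+\Delta\tau^2\big)\le C\big(N^{2-1/s}+\Delta\tau^2\big),$$

because $4-4/s\ge2$. Apply Lemma 3.1. ∎

### 4.2. Case $X=H$

Let $S=(a(\psi_i,\psi_j))_{i,j=1}^d$ be the stiffness matrix and $\|S\|_2$ its spectral norm. Then

$$\Lambda_V\le\sum_{i=\ell+1}^d\lambda_i\|\psi_i\|_V^2\le\|S\|_2\sum_{i=\ell+1}^d\lambda_i .$$

**Theorem 4.8.** *Assume (H1), (H2), and (H4), and let $X=H$. Then*

$$\sum_{k=0}^m\beta_k\|e_k\|_H^2\le C\big(\Lambda_V+\varepsilon^2+\Delta t^{2s}+\Delta\tau^2\big).$$

*Under (H3), $\Lambda_V$ may be replaced by $\Lambda_H$.*

*Proof.* Proposition 4.3 and Lemma 3.1 hold for either choice of $X$. Combine them as in the proof of Theorem 4.4. ∎

For time-continuous reduced models, bounds in terms of $\sum_{i>\ell}\lambda_i\|\psi_i\|_V^2$ go back to [18].

### 4.3. Sharpness

Consider the forced heat equation with $H=L^2(0,\pi)$, $V=H_0^1(0,\pi)$, $a(\varphi,\psi)=\int_0^\pi\varphi'\psi'\,dx$, $R=B=0$, and $T=2\pi$. We take exact equidistant snapshots and $\ell=1$.

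**Proposition 4.9.** *Fix an integer $s\ge2$. For each assertion below there are $c>0$ and a sequence of solutions, bounded in $H^s(V)\cap L^2(D(A))$, with the following properties. For each member, once $\Delta t$ and $\Delta\tau$ are sufficiently small, we have $d=2$, the eigenvalue $\lambda_2$ is independent of the grids, and the assertion holds. Along the sequence, $\lambda_2\to0$.*

(a) *For $X=V$: $\sum_k\beta_k\|e_k\|_H^2\ge c\lambda_2$ and $\|e_m\|_H^2\ge c\lambda_2^{1-1/(2s)}$.*

(b) *For $X=V$: $\sum_k\delta\tau_k\|e_k\|_V^2\ge c\lambda_2^{1-1/(2s)}$.*

(c) *For $X=H$: $\sum_k\beta_k\|e_k\|_H^2\ge c\|S\|_2\lambda_2$, and $\|S\|_2\to\infty$.*

*Proof.* Let $\phi_j(x)=\sqrt{2/\pi}\sin jx$, so that $A\phi_j=j^2\phi_j$. For large odd $J$ put $\omega=(1+J^2)/2$ and $\sigma=\omega^{-s}$. We take

$$y(t)=\sigma\big(\psi_1+q(t)\psi_2\big),\qquad f=y_t+Ay .$$

Here $\psi_1,\psi_2$ are $X$-orthonormal. The function $q$ is a trigonometric polynomial of degree at most $\omega$, with mean zero and $\int_0^Tq^2\,dt=\pi$.

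For $n>2\omega$ the trapezoidal rule integrates $q$ and $q^2$ exactly. Hence $\psi_1,\psi_2$ are the POD modes, and

$$\lambda_1=2\pi\sigma^2,\qquad\lambda_2=\pi\sigma^2,\qquad\omega\sigma^2=(\lambda_2/\pi)^{1-1/(2s)}.$$

In cases (a) and (b) below we have $\|\psi_i\|_V=1$, $\|A\psi_i\|_H\le J$, and $\|q\|_{H^s}\le C\omega^s$. In case (c) we have $\|A\psi_i\|_H\le J^2$, and $q$ is fixed. Thus $y$ is bounded in the required norms.

The scheme is the backward Euler method for a scalar linear equation with smooth data. As $\Delta\tau\to0$, its errors therefore converge uniformly on the grid to $e=\sigma(\theta\psi_1-q\psi_2)$, where

$$\|\psi_1\|_H^2\theta'+\|\psi_1\|_V^2\theta=\langle\psi_1,\psi_2\rangle q'+a(\psi_1,\psi_2)q,\qquad\|\psi_1\|_H^2\theta(0)=\langle\psi_1,\psi_2\rangle q(0).$$

It suffices to bound $e$ from below.

(a) Take $\psi_1=\phi_2/2$, $\psi_2=\phi_1$, and $q=\omega^{-1/2}\sum_{j=1}^\omega\cos jt$. Then $\theta=0$, so $\|e\|_{L^2(H)}^2=\lambda_2$ and $\|e(T)\|_H^2=\omega\sigma^2$.

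(b) Take

$$\psi_1=\frac{\phi_1+\phi_J}{\sqrt{2\omega}},\qquad\psi_2=\frac{J\phi_1-J^{-1}\phi_J}{\sqrt{2\omega}},\qquad q=\sin\omega t .$$

Then $\omega^{-1}\theta'+\theta=\frac12(J-J^{-1})\cos\omega t$ and $\theta(0)=0$. Hence

$$\theta=\tfrac14(J-J^{-1})\big(\cos\omega t+\sin\omega t-\exp(-\omega t)\big).$$

It follows that $\omega^{-1}\|\theta\|_{L^2}^2\to\pi/4$ as $J\to\infty$. Since $\|e\|_{L^2(V)}^2\ge\sigma^2\|\theta\|_{L^2}^2$, the assertion follows.

(c) Take

$$\psi_1=\frac{J\phi_1+\phi_J}{\sqrt{2\omega}},\qquad\psi_2=\frac{J\phi_J-\phi_1}{\sqrt{2\omega}},\qquad q=\sin t .$$

Then $\|S\|_2=J^2$ and

$$\theta'+\frac{2J^2}{1+J^2}\theta=\frac{J^3-J}{1+J^2}\sin t,\qquad\theta(0)=0 .$$

Thus $\theta/J$ converges uniformly to the nonzero solution of $\theta_\infty'+2\theta_\infty=\sin t$, $\theta_\infty(0)=0$. Consequently $\|e\|_{L^2(H)}^2\ge cJ^2\sigma^2$ for large $J$. ∎

The exponent one in Theorem 4.4 is therefore optimal, and the exponent in Theorem 4.7 is optimal for each of the two norms separately. For $X=H$, no fixed multiple of the tail bounds the mean square error.

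## Appendix A. Proof of Proposition 2.1

The bound for $b$ follows from the third line of (2.3), together with $\|\chi\|_V\le\|\chi\|_{(r)}$ and $\|\chi\|_H\le r^{-1/2}\|\chi\|_{(r)}$.

For $R$, consider the symmetric form $p(v,w)=\langle Rv,w\rangle+\langle Rw,v\rangle$. The second line of (2.3) and polarization give

$$|p(v,w)|\le2c_Rr^{-\kappa}\|v\|_{(r)}\|w\|_{(r)}\qquad(r\ge1).\tag{A.1}$$

Fix $r\ge1$ and put $r_j=2^jr$ for $j\ge0$. Let $E_j$ be the spectral projection of $A+r$ for the interval $[r_j,2r_j)$. These projections are orthogonal in both $H$ and $V$, and they sum to the identity. For $v,w\in V$ set

$$w_j=E_jw,\qquad v_j^-=\sum_{i\le j}E_iv,\qquad v_j^+=v-v_j^- .$$

Then

$$\langle Rv,w\rangle=\sum_{j\ge0}\Big(\langle Rv_j^-,w_j\rangle-\langle Rw_j,v_j^+\rangle+p(v_j^+,w_j)\Big).\tag{A.2}$$

For $\varphi\in\{v_j^-,w_j\}$ we have $\|A\varphi\|_H\le(2r_j)^{1/2}\|\varphi\|_V$. The first line of (2.3) then gives

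$$\|R\varphi\|_H\le\sqrt2\,c_Rr_j^{\delta_1/2}\|\varphi\|_V .$$

For $\varphi\in\{v_j^+,w_j\}$ we have

$$\|\varphi\|_H\le r_j^{-1/2}\|\varphi\|_{(r)},\qquad\|\varphi\|_{(r_j)}^2\le2\|\varphi\|_{(r)}^2 .$$

Each of the first two terms in (A.2) is thus at most $\sqrt2c_Rr_j^{-\kappa}\|v\|_{(r)}\|w\|_{(r)}$ in modulus. By (A.1) with $r_j$ in place of $r$, the third is at most $4c_Rr_j^{-\kappa}\|v\|_{(r)}\|w\|_{(r)}$. Summing the geometric series yields

$$|\langle Rv,w\rangle|\le\frac{7c_R}{1-2^{-\kappa}}\,r^{-\kappa}\|v\|_{(r)}\|w\|_{(r)}.\qquad∎$$

## Appendix B. Proof of Lemma 4.2

We split the error by means of an auxiliary linear problem, as is customary for the Navier–Stokes equations [10]. The product $\|\varrho\|\|\varrho_t\|$ in (4.4) plays the role of the half-order time derivative in the linear theory of Baiocchi and Brezzi [2].

### B.1. Preliminaries

Put

$$w_k=y_t(\tau_k)-\overline\partial y_k=\frac1{\delta\tau_k}\int_{\tau_{k-1}}^{\tau_k}(t-\tau_{k-1})y_{tt}(t)\,dt .$$

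Then $[w]_{V'}\le M\Delta\tau$. Subtracting (2.4) from (4.2) gives

$$\langle\overline\partial e_k,\psi\rangle+a(e_k,\psi)+\langle Re_k+B(Y_k)-B(y_k),\psi\rangle=\langle w_k,\psi\rangle\qquad(\psi\in U).\tag{B.1}$$

We use the following form of Gronwall's lemma, which is immediate by induction. If nonnegative numbers satisfy $a_k+b_k\le\exp(\gamma_k)(a_{k-1}+d_k)$ for $1\le k\le m$, then

$$a_k+\sum_{j=1}^kb_j\le\exp\Big(\sum_{j=1}^k\gamma_j\Big)\Big(a_0+\sum_{j=1}^kd_j\Big).\tag{B.2}$$

We also use $(1-x)^{-1}\le\exp(2x)$ for $0\le x\le1/2$.

Write $N_0=\|\varrho\|_{L^2(H)}$ and $N_1=\|\varrho_t\|_{L^2(H)}$, and let $\Theta$ be the expression in parentheses in (4.4). Since $\|\varrho\|_{H^1(V)}\le M$, we have $N_1\le c_VM$. From (4.1),

$$\mathcal E(\varrho)\le C\Theta,\qquad[\varrho]_H\le N_0+\Delta\tau N_1,\qquad[\overline\partial\varrho]_H\le N_1.\tag{B.3}$$

### B.2. The linear part

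Define $A_U:U\to U$ by $\langle A_Uv,\psi\rangle=a(v,\psi)$ for $\psi\in U$, and put $g_k=\Pi\varrho_k$. Let the sequences $\xi^1,\xi^2$ in $U$ solve

$$\begin{aligned}\overline\partial\xi_k^1+A_U\xi_k^1&=-\overline\partial g_k,&\xi_0^1&=-g_0,\\ \overline\partial\xi_k^2+A_U\xi_k^2&=0,&\xi_0^2&=g_0 .\end{aligned}$$

The sequence $v=\xi^1+g$ satisfies $\overline\partial v_k+A_U\xi_k^1=0$ and $v_0=0$. Test this equation with $\delta\tau_kA_U^{-1}v_k$ and sum over $k$. Since $A_U^{-1}$ is symmetric and positive, $\sum_k\langle v_k-v_{k-1},A_U^{-1}v_k\rangle\ge0$. Hence

$$\sum_{k=1}^m\delta\tau_k\langle\xi_k^1,\xi_k^1+g_k\rangle\le0,$$

and so $[\xi^1]_H\le[g]_H\le N_0+\Delta\tau N_1$.

Next test the two defining equations with $\xi_k^1$ and $\xi_k^2$, respectively. By (4.3) and (B.3),

$$\mathcal E(\xi^1)+\mathcal E(\xi^2)\le C\big(\|g_0\|_H^2+[\overline\partial g]_H[\xi^1]_H\big)\le C\Theta .$$

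The sum $\xi=\xi^1+\xi^2$ satisfies $\overline\partial\xi_k+A_U\xi_k=-\overline\partial g_k$ and $\xi_0=0$. Testing with $\overline\partial\xi_k$ gives

$$\|\xi_k\|_V^2-\|\xi_{k-1}\|_V^2\le\tfrac12\delta\tau_k\|\overline\partial g_k\|_H^2 .$$

Thus $\max_k\|\xi_k\|_V\le N_1$.

Set $W_k=Py_k+\xi_k\in U$ and $\chi_k=W_k-y_k=\varrho_k+\xi_k$. We have shown that

$$\mathcal E(\chi)\le C\Theta,\qquad\max_k\|W_k\|_V\le C.\tag{B.4}$$

Since $a(\varrho_k,\psi)=0$ for $\psi\in U$, we also have

$$\langle\overline\partial\chi_k,\psi\rangle+a(\chi_k,\psi)=0\qquad(\psi\in U).\tag{B.5}$$

### B.3. The nonlinear part

Let $\zeta_k=Y_k-W_k$. Then $e=\zeta+\chi$ and $\zeta_0=-g_0$. By (2.1),

$$\langle B(Y_k)-B(y_k),\zeta_k\rangle=b(\zeta_k,W_k,\zeta_k)+b(\chi_k,W_k,\zeta_k)+b(y_k,\chi_k,\zeta_k).$$

By (2.2) and (B.4), the first term on the right is at most $Cr^{-\kappa}\|\zeta_k\|_{(r)}^2$ in modulus. Fix $r$ so large that this is at most $\frac\eta4\|\zeta_k\|_V^2+C\|\zeta_k\|_H^2$. The other two terms, as well as $\langle R\chi_k,\zeta_k\rangle$, are bounded in modulus by $C\|\chi_k\|_V\|\zeta_k\|_V$.

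Take $\psi=\zeta_k$ in (B.1). Using (B.5), (2.1), (4.3), and Young's inequality, we obtain

$$\begin{aligned}&\|\zeta_k\|_H^2-\|\zeta_{k-1}\|_H^2+\|\zeta_k-\zeta_{k-1}\|_H^2+\eta\,\delta\tau_k\|\zeta_k\|_V^2\\&\qquad\le C_1\delta\tau_k\big(\|\zeta_k\|_H^2+\|\chi_k\|_V^2+\|w_k\|_{V'}^2\big),\end{aligned}$$

where $C_1$ has the same dependencies as $C$.

If $C_1\Delta\tau\le1/2$, then (B.2) gives

$$\mathcal E(\zeta)\le C\big(\|g_0\|_H^2+[\chi]_V^2+[w]_{V'}^2\big)\le C\Theta .$$

Together with (B.4), this proves (4.4). If $C_1\Delta\tau>1/2$, then $\Theta\ge(2C_1)^{-2}$, and (4.4) follows from Lemma 4.1.

Finally, $a(\varrho,Py)=0$ implies

$$\|\varrho\|_{L^2(V)}^2=-\int_0^T\langle Ay,\varrho\rangle\,dt\le MN_0 .$$

Since $N_1\le c_VM$ and $\Delta\tau\le T$, we get $\Theta\le C(N_0+\Delta\tau)$. This proves (4.5). ∎

## Appendix C. Proof of Proposition 4.3

### C.1. A Lyapunov operator with bounds independent of the subspace

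For a linear map $K:V\to V'$, let $|K|_\kappa$ be the smallest constant such that

$$|\langle Kv,w\rangle|\le|K|_\kappa\,r^{-\kappa}\|v\|_{(r)}\|w\|_{(r)}\qquad(v,w\in V,\ r\ge1).$$

With $c_1=c_0(1+2\|y\|_{C([0,T];V)})$, hypothesis (2.2) gives

$$|L(t)|_\kappa\le c_1,\qquad|L(t)-L(t')|_\kappa\le2c_0\|y(t)-y(t')\|_V.\tag{C.1}$$

Put $\mu=\max\{1,(30c_1/\kappa)^{1/\kappa}\}$, so that $c_1\mu^{-\kappa}\le\kappa/30$. Define $\mathcal A_K:U\to U$ by

$$\langle\mathcal A_Kv,\psi\rangle=a(v,\psi)+\mu\langle v,\psi\rangle+\langle Kv,\psi\rangle\qquad(\psi\in U).$$

In particular $\mathcal A_0=A_U+\mu$. For $u\in U$ let

$$\|u\|_*=\langle\mathcal A_0^{-1}u,u\rangle^{1/2}=\sup_{0\ne\psi\in U}\frac{|\langle u,\psi\rangle|}{\|\psi\|_{(\mu)}} .$$

Adjoints and operator norms on $U$ refer to the inner product of $H$.

The operator constructed below is the usual solution of Lyapunov's equation, and the norm it defines is a square function norm in the sense of [16]. The point of the lemma is that its bounds do not depend on $U$.

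**Lemma C.1.** *For each $K$ with $|K|_\kappa\le c_1$ there is a symmetric positive operator $G_K$ on $U$ such that, with $\|u\|_K=\langle G_Ku,u\rangle^{1/2}$,*

$$\tfrac12\|u\|_*\le\|u\|_K\le\tfrac32\|u\|_*,\qquad\|G_K\mathcal A_K-I\|\le\tfrac12.\tag{C.2}$$

*For two such maps $K,K'$,*

$$\big|\|u\|_K-\|u\|_{K'}\big|\le\frac{4\mu^{-\kappa}}{\sqrt{\pi\kappa}}\,|K-K'|_\kappa\|u\|_*.\tag{C.3}$$

*Proof.* Complexify $U$ and extend the forms sesquilinearly. This does not change their bounds. For $\omega\in\mathbb R$ put $r=\mu+|\omega|$. Then

$$|\langle(i\omega+\mathcal A_K)v,v\rangle|\ge\big(2^{-1/2}-c_1\mu^{-\kappa}\big)\|v\|_{(r)}^2\ge\tfrac12\|v\|_{(r)}^2 .$$

Hence $Q_K=Q_K(\omega)=(i\omega+\mathcal A_K)^{-1}$ exists and satisfies $\|Q_Ku\|_{(r)}\le2\|u\|_{(r)}'$, where

$$\|u\|_{(r)}'=\sup_{0\ne\psi\in U}\frac{|\langle u,\psi\rangle|}{\|\psi\|_{(r)}}\le\min\big\{\|u\|_*,\,r^{-1/2}\|u\|_H\big\}.$$

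Using $\|v\|_H\le r^{-1/2}\|v\|_{(r)}$ and the identity $Q_K-Q_{K'}=Q_K(\mathcal A_{K'}-\mathcal A_K)Q_{K'}$, we obtain

$$\|Q_K\|\le2r^{-1},\qquad\|(Q_K-Q_{K'})u\|_H\le4|K-K'|_\kappa\,r^{-1/2-\kappa}\|u\|_{(r)}'.\tag{C.4}$$

Define

$$G_K=\frac1\pi\int_{\mathbb R}Q_K(\omega)^*Q_K(\omega)\,d\omega .$$

The integral converges by (C.4). It is self-adjoint and positive. It preserves the real space $U$, because $Q_K(-\omega)$ is the complex conjugate of $Q_K(\omega)$. Since $\pi^{-1}\int_{\mathbb R}(\omega^2+\lambda^2)^{-1}d\omega=1/\lambda$ for $\lambda>0$, we have $G_0=\mathcal A_0^{-1}$.

By construction, $\|u\|_K=\pi^{-1/2}\|Q_K(\cdot)u\|_{L^2(\mathbb R;H)}$. The triangle inequality, (C.4), and

$$\int_{\mathbb R}r^{-1-2\kappa}\,d\omega=\mu^{-2\kappa}/\kappa$$

give (C.3). Taking $K'=0$ and using $c_1\mu^{-\kappa}\le\kappa/30$ gives the norm equivalence in (C.2).

Finally, $Q_K\mathcal A_K=I-i\omega Q_K$ and $G_0\mathcal A_0=I$. Therefore

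$$G_K\mathcal A_K-I=\frac1\pi\int_{\mathbb R}\Big((Q_K-Q_0)^*(I-i\omega Q_K)-i\omega Q_0^*(Q_K-Q_0)\Big)d\omega .$$

By (C.4),

$$\|Q_K-Q_0\|\le4c_1r^{-1-\kappa},\qquad\|I-i\omega Q_K\|\le3,\qquad\|\omega Q_0\|\le2 .$$

It follows that

$$\|G_K\mathcal A_K-I\|\le\frac{20c_1}\pi\int_{\mathbb R}r^{-1-\kappa}\,d\omega=\frac{40c_1\mu^{-\kappa}}{\pi\kappa}\le\frac4{3\pi}<\frac12.\qquad∎$$

### C.2. The error in the Lyapunov norm

Write $L_k=L(\tau_k)$ and $g_k=\Pi\varrho_k$, and put

$$\vartheta_k=Y_k-Py_k,\qquad u_k=\Pi e_k=\vartheta_k+g_k,\qquad x_k=\|u_k\|_{L_k}.$$

Since $Y_0=\Pi y_0$, we have $u_0=0$.

In (B.1) use $e_k=\vartheta_k+\varrho_k$, the orthogonality $a(\varrho_k,\psi)=0$, and

$$Re_k+B(Y_k)-B(y_k)=L_ke_k+B(e_k).$$

This gives

$$\overline\partial u_k+\mathcal A_{L_k}\vartheta_k=\mu u_k+F_k,\tag{C.5}$$

where $F_k\in U$ is defined by

$$\langle F_k,\psi\rangle=\langle w_k-L_k\varrho_k-\mu\varrho_k-B(e_k),\psi\rangle\qquad(\psi\in U).$$

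In particular,

$$\|F_k\|_*\le\|w_k\|_{V'}+\|L_k\varrho_k\|_{V'}+\sqrt\mu\,\|\varrho_k\|_H+C\|e_k\|_V^2.\tag{C.6}$$

We test (C.5) with $G_{L_k}u_k$ and estimate the resulting terms in turn. By (C.1)–(C.3),

$$\|u_{k-1}\|_{L_k}\le(1+\gamma_k)x_{k-1},\qquad\gamma_k=C\|y_k-y_{k-1}\|_V,$$

and $\sum_k\gamma_k\le C\|y_t\|_{L^1(V)}\le C$. The Cauchy–Schwarz inequality for the inner product defined by $G_{L_k}$ gives

$$2\langle u_k-u_{k-1},G_{L_k}u_k\rangle\ge x_k^2-(1+\gamma_k)^2x_{k-1}^2,\qquad\langle F_k,G_{L_k}u_k\rangle\le\tfrac32\|F_k\|_*x_k .$$

By (C.2),

$$\begin{aligned}\langle\mathcal A_{L_k}\vartheta_k,G_{L_k}u_k\rangle&=\langle G_{L_k}\mathcal A_{L_k}\vartheta_k,\vartheta_k+g_k\rangle\\&\ge\tfrac12\|\vartheta_k\|_H^2-\tfrac32\|\vartheta_k\|_H\|\varrho_k\|_H\\&\ge\tfrac14\|\vartheta_k\|_H^2-\tfrac94\|\varrho_k\|_H^2 .\end{aligned}$$

Combining these bounds, we obtain

$$(1-2\mu\,\delta\tau_k)x_k^2+\tfrac12\delta\tau_k\|\vartheta_k\|_H^2\le(1+\gamma_k)^2x_{k-1}^2+\tfrac92\delta\tau_k\|\varrho_k\|_H^2+3\delta\tau_k\|F_k\|_*x_k .$$

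If $4\mu\Delta\tau>1$, then (4.6) follows directly from Lemma 4.1. We may therefore assume $4\mu\Delta\tau\le1$. Put $\bar x=\max_kx_k$ and $\Phi=\sum_k\delta\tau_k\|F_k\|_*$. Since $x_0=0$, (B.2) yields

$$\bar x^2+[\vartheta]_H^2\le C\big([\varrho]_H^2+\Phi\bar x\big).$$

Young's inequality and $e=\vartheta+\varrho$ now give

$$[e]_H^2\le C\big([\varrho]_H^2+\Phi^2\big).\tag{C.7}$$

### C.3. Completion of the proof

Recall that $N_0=\|\varrho\|_{L^2(H)}$. From Appendix B,

$$[\varrho]_H\le N_0+C\Delta\tau,\qquad[w]_{V'}\le M\Delta\tau .$$

The derivative $(L\varrho)_t=L\varrho_t+B(y_t,\varrho)+B(\varrho,y_t)$ has norm at most $C$ in $L^1(V')$. Hence

$$\sum_{k=1}^m\delta\tau_k\|L_k\varrho_k\|_{V'}\le\|L\varrho\|_{L^1(V')}+C\Delta\tau .$$

The quadratic term in (C.6) contributes $C[e]_V^2$ to $\Phi$. By (4.5), this is at most $C(N_0+\Delta\tau)$. Therefore

$$\Phi\le C\big(N_0+\|L\varrho\|_{L^1(V')}+\Delta\tau\big),$$

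and (C.7) bounds $[e]_H^2$ by the right-hand side of (4.6).

It remains to pass to the trapezoidal weights. On any grid,

$$\sum_{k=0}^m\beta_k\|e_k\|_H^2=\frac12\sum_{k=1}^m\delta\tau_k\big(\|e_k\|_H^2+\|e_{k-1}\|_H^2\big)\le\frac32[e]_H^2+\Delta\tau\sum_{k=1}^m\|e_k-e_{k-1}\|_H^2 .$$

By (4.5), the last term is at most $C\Delta\tau(N_0+\Delta\tau)\le C(N_0^2+\Delta\tau^2)$. This proves (4.6). ∎

## References

[1] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, Amsterdam, 2003.

[2] C. Baiocchi and F. Brezzi, *Optimal error estimates for linear parabolic problems under minimal regularity assumptions*, Calcolo, 20 (1983), pp. 143–176.

[3] F. Ballarin and T. Iliescu, *A priori error bounds for POD-ROMs for fluids: A brief survey*, arXiv:2409.00621, 2024.

[4] D. Chapelle, A. Gariah, and J. Sainte-Marie, *Galerkin approximation with proper orthogonal decomposition: New error estimates and illustrative examples*, ESAIM Math. Model. Numer. Anal., 46 (2012), pp. 731–757.

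[5] S. L. Eskew and J. R. Singler, *A new approach to proper orthogonal decomposition with difference quotients*, Adv. Comput. Math., 49 (2023), article 13.

[6] B. García-Archilla, A. García-Mascaraque, and J. Novo, *POD-ROM methods: Error analysis for continuous parametrized approximations*, arXiv:2504.17895, 2025.

[7] B. García-Archilla, V. John, and J. Novo, *POD-ROMs for incompressible flows including snapshots of the temporal derivative of the full order solution*, arXiv:2206.09123, 2022.

[8] B. García-Archilla, V. John, and J. Novo, *POD-ROM methods: From a finite set of snapshots to continuous-in-time approximations*, arXiv:2403.06967, 2024.

[9] B. García-Archilla and J. Novo, *Pointwise error bounds in POD methods without difference quotients*, arXiv:2407.17159, 2024.

[10] J. G. Heywood and R. Rannacher, *Finite element approximation of the nonstationary Navier–Stokes problem. I*, SIAM J. Numer. Anal., 19 (1982), pp. 275–311.

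[11] T. Iliescu and Z. Wang, *Are the snapshot difference quotients needed in the proper orthogonal decomposition?*, SIAM J. Sci. Comput., 36 (2014), pp. A1221–A1250.

[12] B. Koc, S. Rubino, M. Schneier, J. R. Singler, and T. Iliescu, *On optimal pointwise in time error bounds and difference quotients for the proper orthogonal decomposition*, SIAM J. Numer. Anal., 59 (2021), pp. 2163–2196.

[13] K. Kunisch and S. Volkwein, *Galerkin proper orthogonal decomposition methods for parabolic problems*, Numer. Math., 90 (2001), pp. 117–148.

[14] K. Kunisch and S. Volkwein, *Galerkin proper orthogonal decomposition methods for a general equation in fluid dynamics*, SIAM J. Numer. Anal., 40 (2002), pp. 492–515.

[15] D. Leykekhman and B. Vexler, *$L^2(I;H^1(\Omega))$ and $L^2(I;L^2(\Omega))$ best approximation type error estimates for Galerkin solutions of transient Stokes problems*, arXiv:2304.13839, 2023.

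[16] A. McIntosh, *Operators which have an $H_\infty$ functional calculus*, Proc. Centre Math. Anal. Austral. Nat. Univ., 14 (1986), pp. 210–231.

[17] D. Meidner and B. Vexler, *Optimal error estimates for fully discrete Galerkin approximations of semilinear parabolic equations*, arXiv:1707.07889, 2017.

[18] J. R. Singler, *New POD error expressions, error bounds, and asymptotic results for reduced order models of parabolic PDEs*, SIAM J. Numer. Anal., 52 (2014), pp. 852–876.

[19] V. V. Smagin, *Estimates of the rate of convergence of projective and projective-difference methods for weakly solvable parabolic equations*, Sb. Math., 188 (1997), pp. 465–481.

[20] R. Temam, *Navier–Stokes Equations: Theory and Numerical Analysis*, AMS Chelsea, Providence, RI, 2001.

[21] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed., Springer, Berlin, 2006.

[22] B. Vexler and J. Wagner, *Error estimates for finite element discretizations of the instationary Navier–Stokes equations*, arXiv:2307.14217, 2023.
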